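# The Price of Subgraph Search: Exponential Trade-offs between Marks and Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

MAG-GNN (Kong et al., 2023) avoids enumerating the $n^k$ node-marked copies of a graph by letting an agent move $k$ marks for a few steps. We study how long such a search must run, in the worst case, to use its own distinguishing power. Our agents see the graph only through message passing and break ties with fresh randomness, but their memory and computation are unrestricted. Call two $n$-node graphs *$k$-separable* if some $k$-mark agent accepts them with different probabilities. For every fixed $k$, we construct $k$-separable pairs on which every $k$-mark agent needs $2^{\Omega(n^k)}$ message-passing runs to reach accuracy $2/3$, and we show that $2^{O(n^k\log n)}$ runs always suffice. No constant number of extra marks makes the cost polynomial. For 1-separable pairs and any fixed number $K$ of marks, the worst-case cost lies between $2^{\Omega(n^{1/K})}$ and $2^{O(n^{1/\lceil K/2\rceil}\log n)}$. The lower bounds hold on connected graphs without node features, even for agents designed for the given pair.

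## 1 Introduction

Message-passing neural networks (MPNNs) distinguish no more graphs than colour refinement does [2, 3]. Subgraph GNNs overcome this limit by marking a tuple of $k$ nodes and running an MPNN once for each of the $n^k$ tuples [4]. Because this is expensive, several methods learn which marked graphs to evaluate [1, 4, 5].

MAG-GNN [1] is distinctive among these methods because its marks *move*. At each step, a reinforcement learning agent reads the current embeddings and relocates one mark. Kong et al. exhibit graphs on which one such step replaces a linear number of random steps. They attribute the advantage over independent sampling to the correlation between subgraphs. They run the agent for a constant number of steps, and they suggest that more marks may reduce the number of steps required.

How far can this efficiency be pushed? Suppose that a $k$-mark search can detect some difference between two graphs. We ask how many MPNN runs the best policy needs to tell them apart reliably, and how the answer changes with more marks. The search has only $n^k$ positions, so one might expect a polynomial answer.

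We show that the answer is exponential. The table gives the worst-case number of runs for fixed $k$, $K$ and $j$. It concerns agents that have no node identifiers and break ties with fresh randomness (Section 2).

| Marks that detect a difference | Marks available | Lower bound | Upper bound |
|---|---|---|---|
| $k$ | $k$ | $2^{\Omega(n^k)}$ | $2^{O(n^k\log n)}$ |
| $1$ | $K$ | $2^{\Omega(n^{1/K})}$ | $2^{O(n^{1/\lceil K/2\rceil}\log n)}$ |
| $k$ | $K=(2j-1)k$ | $2^{\Omega(n^{1/K})}$ | $2^{O(n^{k/j}\log n)}$ |

The first row is tight up to a logarithmic factor in the exponent. It says that search can cost exponentially more than the enumeration it replaces. For $k\ge2$, the cost even exceeds the $n!$ trials of a brute-force isomorphism test. The second row shows that exponential behaviour survives any constant number of extra marks.

The hard pairs differ only in the correlation between successive marked graphs, so a subgraph GNN that pools independent runs cannot separate them. The lower bounds therefore measure the cost of the additional power that moving marks provide.

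## 2 Preliminaries

Graphs are finite, simple and undirected, and may have node features. Logarithms are binary. For $\boldsymbol v\in V^k$, the marked graph $G(\boldsymbol v)$ adds the label $i$ to node $v_i$. The *colour* $\chi_{\boldsymbol v}(w)$ records the colour refinement history of node $w$ in $G(\boldsymbol v)$, together with the histogram of all such histories. Every MPNN embedding of $w$, and every pooled embedding, is a function of this colour.

A partition is *equitable* if nodes in the same class have equally many neighbours in each class. Suppose that an equitable partition refines the features and marks. By induction on the rounds, colours are then constant on its classes and are determined by the sizes, features, marks and neighbour counts of the classes.

**Agents.** A *$k$-mark agent* maintains any number of marked copies of the input. It has two operations, each costing one *run*.

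1. It creates a copy with a uniformly random tuple.
2. It selects a copy, an index $i$, and a colour present in that copy. Mark $i$ moves to a uniformly random node of this colour.

After each operation, the agent receives the histogram of that copy. It has unlimited memory, computation and randomness, and it outputs a bit after a bounded number of runs.

**MAG-GNN as an agent.** A row of MAG-GNN's Q-table depends on one node's embedding in the target copy, on pooled embeddings, and on a state matrix [1, Eq. (9)]. Assume that ties are broken uniformly at random. Assume also that the state is updated from pooled embeddings and from embeddings of marked nodes in their own copies. Then MAG-GNN with $m$ tuples and $t$ steps is a $k$-mark agent with at most $m(t+1)$ runs, whatever its depth, width or reward. A variant that aggregates each node's embeddings across copies is an $mk$-mark agent.

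**Search cost.** Two graphs of equal order are *$k$-separable* if some $k$-mark agent accepts them with different probabilities. An agent *distinguishes* them if it identifies each with probability at least $2/3$. For $K\ge k$, let $\mathsf T_{k,K}(n)$ be the least $T$ such that every $k$-separable pair of order $n$ is distinguished in $T$ runs by some $K$-mark agent. The agent may depend on the pair.

## 3 Motivation

Some pairs are easy. If a marked copy of $G$ has a histogram that never occurs in $H$, then $O(n^k)$ random tuples find it. If a histogram merely occurs with different frequencies, these differ by at least $n^{-k}$, and $O(n^{2k})$ samples suffice. A harder pair must hide its difference in *sequences* of marked graphs.

Imagine that a mark reads a bit at one end of a long track and carries it to the other end, where a comparison reveals which graph is the input. At $N$ places, the track splits into four routes that look identical, and one of the four flips the bit. The mark arrives with the correct bit with probability $(1+2^{-N})/2$. The graphs are separable, but the signal is exponentially small.

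We strengthen this example in two ways.

First, we give each of $k$ marks its own track and reveal only the sum of their bits at the two ends. Each step of mark $i$ through the middle of its track forces mark $i-1$ to cross the middle of its own track, as in a counter. The first mark then passes about $N^k$ forks, although the graph has only $O(N)$ nodes.

Second, we deal with spare marks. A spare mark can wait on one route while another mark compares that route with the others, which removes the noise. We therefore build each route out of smaller noisy tracks. Intuitively, every level of nesting ties up one more mark.

A proof must also handle agents that mark auxiliary nodes, backtrack, or adapt to their observations. The following construction makes all such strategies accessible to linear algebra over $\mathbb F_2$.

## 4 Gated parity graphs

Fix $N\ge3$ and the number $K$ of marks available to the agent. Put $D=K+3$. Sums of bits are taken in $\mathbb F_2$.

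**Tracks:** A *track* is a graph with a left and a right terminal. Its vertices are called *stations*. The track $\Gamma_0$ is a single edge.

A *cell over $\Gamma_{j-1}$* consists of two stations, its *junctions*, joined by four disjoint *routes*. A route has three copies of $\Gamma_{j-1}$, called *links*. Four *connecting edges* chain the left junction, the three links and the right junction, using the terminals of the links. The first connecting edge is the route's *toll*.

To form $\Gamma_j$, chain $N$ such cells so that consecutive cells share a junction. Then attach one more copy of $\Gamma_{j-1}$ at each end by an edge. These two copies are the *end links*, and their outer terminals are the terminals of $\Gamma_j$.

We use two systems of tracks.

- The **nested system** is the single track $\Gamma_K$.
- The **counter system**, used with $K=k$, has $k$ tracks, each with junctions $0,\dots,3N$ and terminals $0$ and $3N$. Consecutive junctions are joined by a cell over $\Gamma_0$ on track 1, and by an edge on the other tracks. For $i\ge2$ and $N<\ell\le2N$, the edge $\{\ell-1,\ell\}$ of track $i$ has a *guard* on track $i-1$. The guard is junction $\ell-N$ if $\ell$ is even, and junction $\ell+N$ if $\ell$ is odd.

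**Gates:** Every edge has one gate in each direction. The gate from $s$ to $s'$ has *support* $(s,s')$ and *output* $s'$. Its *controls* are $s$ and the guard of the edge, if there is one.

There are also two *terminal gates*. The support and the controls of the gate *start* are the left terminals of all tracks, in order. The gate *end* is defined in the same way from the right terminals.

**Blocks:** Each station $s$ has a variable $z_s$. For each gate $g$, control $s$ of $g$, and two-element set $\{a,a'\}\subseteq[D]$, there is a *lock* variable $y_{g,s,\{a,a'\}}$. We use three kinds of sets of variables, called *blocks*.

- Each variable $x$ has a singleton block $\{x\}$.
- The station block $B_s$ contains $z_s$ and all locks $y_{g,s,\cdot}$.
- For $a\in[D]$, the *check* $B_{g,a}$ contains all locks $y_{g,\cdot,\{a,\cdot\}}$. If the support of $g$ has an $a$-th station $s$, this check also contains $z_s$ and is called the *port* of $s$ in $g$.

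Thus every lock lies in exactly two checks, both of the same gate.

**Graphs:** The nodes are the pairs $(B,\alpha)$, where $B$ is a block and $\alpha\in\mathbb F_2^B$. For each non-singleton block $B$ and each $x\in B$, join $(B,\alpha)$ to $(\{x\},\alpha(x))$.

Permutations of the four routes of a cell act on stations, gates, variables and blocks. The *name* of an object is its orbit under the group generated by these permutations.

Let $e$ select one *odd route* in every cell, let $c\in\mathbb F_2$, and let $\eta$ assign a bit to every variable. Put $b(g)=1$ for the gates of tolls of odd routes, $b(\mathrm{end})=c$, and $b(g)=0$ otherwise. The *offset* of a check is

$$\beta(B_{g,a})=\sum_{x\in B_{g,a}}\eta(x)+\mathbf 1[a=D]\,b(g).\tag{1}$$

In the graph $X(\eta,e,c)$, the feature of a node is the name of its block. A node $(B,\alpha)$ of a check also shows its *parity*, $\beta(B)+\sum_{x\in B}\alpha(x)$.

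Adding $\eta$ to all assignments and permuting routes shows that the isomorphism type depends only on $c$. We call it $G_c$. There are $2^{O(K^2)}$ nodes per station.

### 4.1 Lower bounds

The counter system determines the cost of search without spare marks, up to a logarithmic factor in the exponent (proof in Appendix A.4).

**Theorem 1.** *For every fixed $k\ge1$,*

$$2^{\Omega(n^k)}\le \mathsf T_{k,k}(n)\le 2^{O(n^k\log n)}.$$

*The lower bound holds for connected graphs without features.*

The nested system withstands spare marks (proof in Appendix A.5).

**Theorem 2.** *For all fixed $K\ge k\ge1$,*

$$\mathsf T_{k,K}(n)\ge \mathsf T_{1,K}(n)\ge 2^{\Omega(n^{1/K})}.$$

*For an absolute constant $\varepsilon>0$, the cost $\mathsf T_{1,K}(n)$ remains superpolynomial when $K\le\varepsilon\sqrt{\log n}$. Both bounds hold for connected graphs without features.*

The two proofs share a reduction. After each move, we apply a random isomorphism that fixes the marks, which the agent cannot notice. We then compare, under $G_0$ and $G_1$, the probability of *each* sequence of observations along *each* sequence of mark positions. The policy cancels from this comparison. What remains is a combinatorial statement about $\mathbb F_2$-valued flows on the tracks.

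### 4.2 Trading marks for steps

Spare marks can hold intermediate tuples while the agent measures a short part of a long walk exactly. Applying this idea recursively gives the following bound (proof in Appendix A.6).

**Theorem 3.** *For $k\ge1$ and $1\le j\le k\log n+1$,*

$$\mathsf T_{k,(2j-1)k}(n)\le 2^{O(jk\,n^{k/j}\log n)}.$$

*In particular, for fixed $k$, $O(\log n)$ marks and $n^{O(\log n)}$ runs suffice for every $k$-separable pair.*

## 5 Related work

**Selecting subgraphs.** Earlier work falls into two groups. (1) **Selection policies** include OSAN [4], MAG-GNN [1], Policy-Learn [5] and centrality-based selection [6]. The separations in [1, 5] exhibit graphs on which a good policy beats a random one. Our lower bounds apply to every policy. (2) **Limits of symmetry breaking** are known for other procedures. Nerem et al. [7] prove a trade-off between the number of random colours and the number of trials, with exponentially many trials for a fixed palette. Neuen and Schweitzer [8] prove an exponential lower bound for individualization-refinement algorithms, and Anders and Schweitzer [9] study optimal traversal of their search trees. These results do not concern an adaptive agent with a bounded supply of reusable marks.

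**Parity gadgets and trade-offs.** Our blocks adapt the gadgets of Cai, Fürer and Immerman [10]. Using such gadgets as one-way gates goes back to Grohe [11]. Costs that exceed brute force when another resource is restricted are called supercritical [12]. For graphs, Grohe et al. [13] prove an $\Omega(n^{k/2})$ bound on Weisfeiler–Leman iterations, and Berkholz et al. [14] obtain tree-like refutation size $2^{\Omega(n^{k/2})}$. Recent work gives nearly tight bounds on the size of bounded-treewidth patterns that separate two graphs [15, 16].

Those results bound the depth or size of a certificate. Our pairs have short certificates, namely words of length below $2n^k$ (Appendix A.6), and the obstacle is statistical. Related pebbling results include graphs that force $\Omega(n^k)$ moves with $k$ pebbles [17] and time-space bounds for jumping automata [18].

**Probabilistic automata.** Theorem 3 starts from the standard dimension argument for equivalence of probabilistic automata [19]. Kiefer and Sistla [20] explain how it yields a distinguisher from repeated samples, and Seppelt [21] uses such an argument for homomorphism counts. The case $j=1$ is a direct application of this idea. Our recursion for larger $j$ is modelled on Savitch's algorithm [22].

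## 6 Consequences for MAG-GNN

The theorems answer three design questions, under the assumptions of Section 2.

**Q1: Can better training remove the cost?** No. The lower bounds hold for every Q-network and reward. They count runs over all copies, so using more tuples does not avoid them either.

**Q2: Do more marks reduce the number of steps?** Yes, but gradually. For 1-separable pairs, the logarithm of the worst-case cost is $n^{\Theta(1/K)}$. In particular, going from $K$ to $2K+1$ marks reduces it from $\Omega(n^{1/K})$ to $O(n^{1/(K+1)}\log n)$.

**Q3: Can enumeration be cheaper than search?** Yes. An algorithm that evaluates all $n^k$ marked graphs, and keeps their colours indexed by node, knows all the matrices of Appendix A.6. One matrix product then distinguishes any given $k$-separable pair in time $n^{O(k)}$.

**Limitations.** These are worst-case results with large constants, and they do not contradict the experiments in [1]. Breaking ties by a fixed node order gives access to node identities and is outside our model. The upper bounds use agents with memory that are tailored to the pair, and they say nothing about learnability. Three gaps remain: the factor $\log n$ in Theorem 1, the gap between $1/K$ and $1/\lceil K/2\rceil$, and the dependence of the trade-off on $k$.

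## 7 Conclusions

Moving $k$ marks reveals differences that independent marked graphs miss, but using this power reliably can take $2^{\Omega(n^k)}$ runs. This is optimal up to a logarithmic factor in the exponent. Any constant number of marks leaves a stretched-exponential worst case, while logarithmically many bring the cost down to quasi-polynomial.

# Appendix

## A Proof of theorems

A block is *marked* if one of its nodes carries a mark. A gate is *open* if the station blocks of all its controls are marked, and *closed* otherwise. A check is *exposed* if it is marked or its gate is open. A station controls at most 11 gates, so at most $12KD$ checks are exposed at once.

Every mark *occupies* one station. A mark in $B_s$, in $\{z_s\}$, or in a port of $s$ occupies $s$. A mark in any other check of $g$, or in the singleton block of a lock of $g$, occupies the first station of the support of $g$. A part of a track *contains* the marks that occupy its stations, and is *empty* if there are none.

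### A.1 Separability and removal of features

**Lemma 1.** *The pair $G_0,G_1$ is $k$-separable for the counter system and 1-separable for the nested system.*

*Proof.* The agent keeps one mark per track, always in a station block. The *value* of a mark on $(B_s,\alpha)$ is $\alpha(z_s)$. Call a singleton node *lit* if it is adjacent to a mark.

Suppose that the gate $g$ from $s$ to $s'$ is open, and let $w=(B_{s'},\alpha)$. Exactly one node $w_2$ of the output port is adjacent to $(\{z_{s'}\},\alpha(z_{s'}))$ and has all its other neighbours lit. A closed gate has no such node. Every other check $B_{g,a}$ has exactly one node $w_a$ whose neighbours are all lit, and $w_a$ shares a lock neighbour with $w_2$. Each lock occurs twice, so the parities of $w_1,\dots,w_D$ sum to

$$(\text{value of the mark at }s)+\alpha(z_{s'})+b(g).\tag{2}$$

Only one gate with output $s'$ is open. Hence these nodes are reached from $w$ by steps specified through names, adjacency and marks. The colour of $w$ therefore reveals that $s'$ is the output of an open gate with the name of $g$, and it determines (2). In the same way, when a terminal gate $g$ is open, the histogram determines $b(g)$ plus the sum of the values of all marks.

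The agent places its marks on the left terminals and reads the start gate. It then moves them edge by edge to the right terminals, reading (2) at each move, and finally reads the end gate. On entering a cell, it moves to a uniform node of the four eligible blocks, so the route is uniform and independent of the past. In the counter system, it finishes the tracks in the order $k,\dots,1$. Before crossing a guarded edge, it recursively brings the preceding mark to the guard.

All values of marks cancel in the sum of the readings. What remains is $c$ plus one independent Bernoulli$(1/4)$ bit per crossing of a cell. The number $h$ of crossings is fixed, so the sum equals $c$ with probability $(1+2^{-h})/2$. ∎

**Lemma 2.** *Let $G_0,G_1$ have order $n_0$. For every $n\ge3n_0+7$ there is a pair of connected featureless graphs of order $n$ that inherits their separability and their lower bounds on runs.*

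*Proof.* Number the feature values $1,\dots,p$. Add a path $a_1\cdots a_p$, and join each old node to the $a_i$ that represents its feature. Attach a leaf to $a_1$. Add a hub adjacent to every $a_i$, and give it enough leaves to reach order $n$. Delete all features.

The hub has the unique largest degree. Colour refinement identifies the hub, then each $a_i$, and then the old nodes and their features. Thus an old agent can run on the new pair after moving its marks to uniform old nodes.

Conversely, consider any marking of a new graph. Colour the old graph using only the marks on old nodes, and make each new node a singleton class. This partition is equitable. Its parameters are determined by the old histogram and the positions of the remaining marks. An agent on the old pair can keep those positions in memory and ignore the corresponding marks of its own. It thereby simulates any agent on the new pair without extra runs. ∎

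### A.2 Removing adaptivity

**Lemma 3.** *In $X(\eta,e,c)$ with $K$ marks, the histogram is determined by the marked nodes and the exposed offsets. The colour of a node is determined by these data, the node itself, and its parity if it has one.*

*Proof.* Let $U$ be the union of all marked blocks and exposed checks. Consider an unexposed check $B_{g,a}$. Some control $s$ of $g$ has an unmarked station block. A lock $y_{g,s,\{a,a'\}}$ lies in $U$ only if its singleton block or $B_{g,a'}$ is marked. Hence at least $D-1-K=2$ variables of $B_{g,a}$ lie outside $U$.

Partition the nodes $(B,\alpha)$ by $B$, by $\alpha|_{B\cap U}$, and by parity if $B$ is a check. This refines the features, and each marked node is alone in its class.

A node of a non-singleton block $B$ has one neighbour in $\{x\}$ for each $x\in B$, and its class determines the class of that neighbour. In the other direction, take a node of $\{x\}$ and a class of $B\ni x$. If $x\in U$, the node is adjacent to all of the class or none of it, according to the value of $x$. If $x\notin U$, it is adjacent to exactly half of the class. For checks, this last statement uses the second variable outside $U$.

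The partition is therefore equitable. Its parameters depend on $\beta$ only through the exposed offsets. ∎

**Redrawing.** Give each copy its own hidden pair $(\eta,e)$, uniform at creation. After each move in that copy, independently redraw $\eta(x)$ for every variable outside the marked blocks. Also redraw odd routes, uniformly and independently, by the following rule.

- In the counter system, redraw every empty cell.
- In the nested system, consider each copy $\Gamma$ of each $\Gamma_j$ with $j\ge1$. Redraw its $N$ outermost cells if all marks in $\Gamma$, if any, lie in a single end link of $\Gamma$.

Under both rules, a redrawn cell is empty, and all cells nested in it are redrawn too.

Let $(\eta',e')$ be the new pair. Working from outer to inner cells, we find a product $\pi$ of route permutations of redrawn cells that takes $e$ to $e'$. A mark in a block containing a variable moved by $\pi$ would occupy a station of a redrawn cell. So $\pi$ fixes every marked block pointwise. Adding $\eta$, applying $\pi$, and adding $\eta'$ is then an isomorphism $X(\eta,e,c)\to X(\eta',e',c)$ that fixes all marked nodes. Consequently, redrawing does not change the distribution of what the agent sees.

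A *schedule* lists the blocks of the marks of one copy at times $1,\dots,T$, with at most one mark moving per step. We add times $0$ and $T+1$, at which there are no marks and everything is redrawn. For a fixed schedule, let

$$O=\{(\theta,B): B\text{ is exposed at time }\theta\}.$$

Let $p_c(o)$ be the probability that redrawing along this schedule produces the vector $o\in\mathbb F_2^O$ of exposed offsets.

The *record* of an execution consists of the agent's choices, the marked nodes, and the exposed offsets.

**Lemma 4.** *On $G_c$, the probability of a record is $F\cdot\prod p_c(o)$. The product ranges over the copies, each with its recorded schedule and offsets, and $F$ does not depend on $c$.*

*Proof.* By Lemma 3, the probability of each choice of the agent is a function of the record. The probability that a moved mark lands on $w$ also depends on the parity of $w$, if $w$ lies in a check $B$. In that case $B$ becomes marked. Its variables are not redrawn, and if its gate belongs to a toll, the cell of that toll is not redrawn either. So the offset of $B$ is unchanged and appears in the record.

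Collect these probabilities, and those of the initial tuples, in $F$. Summing the remaining factors over the hidden pairs consistent with the record gives the product. ∎

### A.3 Dependencies and flows

Fix a schedule. Every draw of a bit $\eta(x)$ is an independent uniform bit. A *dependency* is a set $Y\subseteq O$ such that every such draw cancels when we sum (1) over $Y$. The dependencies form a vector space $\mathcal Y$ over $\mathbb F_2$.

An *epoch* $\iota$ is a cell together with an interval $[\theta,\theta')$ between consecutive redraws of that cell. The odd routes $e_\iota\in[4]$ of the epochs are independent and uniform. Summing (1) over $Y\in\mathcal Y$ gives

$$\langle o,Y\rangle=\xi(Y)+c\,\kappa(Y),\qquad \xi=\sum_\iota \xi_{\iota,e_\iota}.$$

Here $\kappa(Y)$ counts, modulo 2, the occurrences of $B_{\mathrm{end},D}$ in $Y$. Similarly, $\xi_{\iota,\rho}(Y)$ counts the occurrences during $\iota$ of $B_{g,D}$, for the two gates $g$ of the toll of route $\rho$.

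Given all $e_\iota$, the vector $o$ is uniform on a coset of $\mathcal Y^\perp$. Hence

$$p_c(o)=|\mathcal Y^\perp|^{-1}\Pr\big[\xi+c\kappa=\langle o,\cdot\rangle\text{ on }\mathcal Y\big].\tag{3}$$

Let $\lambda$ be a linear functional on a subspace $\mathcal Z\subseteq\mathcal Y$. An epoch $\iota$ is a *witness* for $\lambda$ if

- **(a)** all four functionals $\xi_{\iota,\rho}$ vanish on $\ker\lambda\subseteq\mathcal Z$, and
- **(b)** $\sum_\rho\xi_{\iota,\rho}(Y)=1$ for some $Y\in\mathcal Z$.

**Lemma 5.** *Let $L\ge1$. Suppose that, for every schedule and every subspace $\mathcal Z\subseteq\mathcal Y$ on which $\kappa\ne0$, some functional on $\mathcal Z$ has $L$ witnesses. Then every $K$-mark agent needs at least $2^L/(72KD)$ runs to distinguish $G_0$ and $G_1$.*

*Proof.* Put $\delta=2^{-L}$, and let $\lambda$ have $L$ witnesses on $\mathcal Z$. By (a), each $\xi_{\iota,\rho}$ of a witness restricts to $0$ or $\lambda$. By (b), $\lambda\neq0$, and the restriction is $\lambda$ for one or three values of $\rho$.

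Thus $\xi|_{\mathcal Z}=\xi'+\zeta\lambda$, where the bit $\zeta$ is independent of $\xi'$ and takes its two values with probabilities $(1\pm\delta)/2$. For every functional $\varphi$, it follows that

$$\Pr[\xi=\varphi\text{ on }\mathcal Z]\in\Big[\frac{1-\delta}2,\frac{1+\delta}2\Big]\cdot\Pr[\xi=\varphi\text{ on }\ker\lambda].$$

Start from $\mathcal Y$ and pass to such kernels until $\kappa$ vanishes. This takes at most $|O|$ steps. On the final subspace, $\varphi$ and $\varphi+\kappa$ agree. By (3), for every $o$,

$$p_1(o)\ge\Big(\frac{1-\delta}{1+\delta}\Big)^{|O|}p_0(o)\ge(1-2\delta)^{|O|}p_0(o).$$

If an agent makes at most $T$ runs, the sizes $|O|$ of its copies sum to at most $12KDT$. By Lemma 4, every record is at least $1-24KDT\delta$ times as likely on $G_1$ as on $G_0$. The total variation distance is therefore at most $24KDT\delta$. Distinguishing requires it to be at least $1/3$. ∎

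To find witnesses, we translate dependencies into flows. Call the edges and the two terminal gates *arcs*. A terminal gate is incident with every station in its support. Given a bit on each arc, the *imbalance* of a station is the sum of the bits on its incident arcs.

**Lemma 6.** *For $Y\in\mathcal Y$ there are arc values $r_\theta(q)$, $0\le\theta\le T+1$, linear in $Y$, with the following properties.*

- **(F1)** *Every unoccupied station has imbalance zero.*
- **(F2)** *From $\theta$ to $\theta+1$, an edge changes value only if one of its gates is open at $\theta$ or $\theta+1$. A terminal gate changes value only if it is open at $\theta$.*
- **(F3)** *We have $r_0=0$ and $\kappa(Y)=r_{T+1}(\mathrm{end})$. If an epoch $\iota$ has interval $[\theta,\theta')$ and tolls $q_1,\dots,q_4$, then $\xi_{\iota,\rho}(Y)=r_\theta(q_\rho)+r_{\theta'}(q_\rho)$.*

*Proof.* Let $R_\theta(B)$ count, modulo 2, the occurrences of $B$ in $Y$ before time $\theta$. If $x$ lies in no marked block at time $\theta$, then $\eta(x)$ is redrawn at that time. All its earlier draws must already have cancelled, so

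$$\sum_{\text{checks }B\ni x}R_\theta(B)=0.\tag{4}$$

Suppose that $g$ is closed at $\theta$, and choose a control $s$ whose station block is unmarked. By (4), two unmarked checks $B_{g,a},B_{g,a'}$ have equal $R_\theta$-values unless the singleton block of $y_{g,s,\{a,a'\}}$ is marked. The complete graph on $D=K+3$ vertices stays connected after deleting at most $K$ vertices and edges in total. So all unmarked checks of $g$ have the same value.

Define $r_\theta(g)$ as follows.

- If $g$ is closed, use this common value.
- If $g$ is an open gate of an edge, use the $R_\theta$-value of its output port.
- If $g$ is an open terminal gate, use $r_{\theta-1}(g)$.

The value of an edge is the sum of the values of its two gates. These definitions are linear in $Y$.

For (F1), let $s$ be unoccupied and lie in the support of $g$. Its port is unmarked. If $g$ is open, then $s$ is not a control, so it is the output. Whether $g$ is open or closed, $r_\theta(g)$ is therefore the $R_\theta$-value of the port of $s$. Now apply (4) to $z_s$.

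For (F2), suppose that $g$ is closed at both times. At most $K+1$ blocks are marked at either time, so some check of $g$ is unexposed at both. Its $R$-value does not change, and neither does $r(g)$. A terminal gate that is open at $\theta+1$ keeps its value by definition.

For (F3), at the times in question the relevant gates are closed and have no marked checks. Thus $r_\theta(g)=R_\theta(B_{g,D})$, and the formulas follow. ∎

### A.4 Proof of Theorem 1

The upper bound is the case $j=1$ of Theorem 3. For the lower bound, use the counter system with $K=k$. We verify the hypothesis of Lemma 5 with

$$L=(N-1)^{k-1}(N-2).$$

Fix a schedule, a subspace $\mathcal Z$, and $Y\in\mathcal Z$ with $\kappa(Y)=1$.

**Step 1: a journey between the terminals.** Put $\lambda_\theta=r_\theta(\mathrm{start})+r_\theta(\mathrm{end})$. This is the total imbalance on each track, so $\lambda_0=\lambda_{T+1}=0$ by (F1).

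Let $\tau_1<\dots<\tau_p$ be the times at which a terminal gate is open. With only $k$ marks, the two gates are never open together. By (F2), $\lambda_\theta$ changes only from $\tau_i$ to $\tau_i+1$. Write $\lambda^{(i)}=\lambda_{\tau_i+1}$ and $\lambda^{(0)}=0$, and note that $\lambda^{(p)}=0$. Then

$$\kappa=\sum_{i:\ \mathrm{end}\text{ is open at }\tau_i}\big(\lambda^{(i-1)}+\lambda^{(i)}\big).$$

A term $\lambda^{(i)}$ with $0<i<p$ survives only if different gates are open at $\tau_i$ and $\tau_{i+1}$. Since $\kappa(Y)=1$, some such term $\lambda=\lambda^{(i)}$ has $\lambda(Y)=1$. Let $I=[\tau_i,\tau_{i+1}]$.

For every dependency, replace the value of the open terminal gate at time $\tau_i$ by its value at $\tau_i+1$. The support of this gate is occupied, so (F1) still holds. Both terminal values are now constant on $I$, and their sum is $\lambda$.

For $Y$, every track has total imbalance 1 throughout $I$. Hence every track contains a mark, and so contains exactly one. Let $s_h(\theta)$ be the occupied station of track $h$. It is the only station of that track with nonzero imbalance.

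Consider the cut formed by one edge of a track $h\ge2$, or by the four tolls of one cell of track $h=1$. Summing imbalances to its left shows that, for $Y$,

$$\text{sum of the values on the cut}=r(\mathrm{start})+\mathbf 1[s_h(\theta)\text{ is left of the cut}].\tag{5}$$

**Step 2: the counter must run.** A *passage* of track $h$ is a subinterval of $I$ such that $s_h$ is a junction $\le N$ at one endpoint and a junction $\ge2N$ at the other. The interval $I$ is a passage of track $k$. We claim that, for $h\ge2$, a passage of track $h$ contains $N-1$ passages of track $h-1$ with disjoint interiors.

Suppose that the passage runs from left to right; the other direction is symmetric. For $N<\ell\le2N$, let $\sigma_\ell$ be its first time with $s_h\ge\ell$. By (5), the edge $\{\ell-1,\ell\}$ changes value from $\sigma_\ell-1$ to $\sigma_\ell$. By (F2), its guard is occupied at one of these two times.

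Only the mark of track $h$ moves in this step, so $s_{h-1}(\sigma_\ell)$ is that guard. The guards alternate between junctions $\le N$ and junctions $>2N$. The nondecreasing times $\sigma_\ell$ are therefore strictly increasing, and consecutive ones bound the required passages.

By induction, $I$ contains $(N-1)^{k-1}$ passages of track 1 with disjoint interiors.

**Step 3: each passage supplies witnesses.** Fix one of these passages. The $N-2$ cells between junctions $N+1$ and $2N-1$ are empty at both of its endpoints, so they are redrawn at both. By (5), the toll sum of each such cell changes over the passage for $Y$. It must then change over some epoch within the passage. By (F3), this epoch satisfies (b). In total we obtain $L$ distinct epochs with endpoints in $I$.

For (a), take $Z\in\mathcal Z$ with $\lambda(Z)=0$. Throughout $I$, track 1 has total imbalance zero for $Z$ and only one occupied station. So all its imbalances vanish, and the seven edges of each route carry a common value.

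At most four of these seven edges touch $s_1(\theta)$ or $s_1(\theta+1)$. By (F2), the others keep their value from $\theta$ to $\theta+1$. Every toll value is thus constant on $I$, and (F3) gives (a).

Lemma 5 now gives a lower bound of $2^{\Omega(N^k)}$ runs. The graphs have $O_k(N)$ nodes, so Lemmas 1 and 2 complete the proof. ∎

### A.5 Proof of Theorem 2

Use the nested system. We verify the hypothesis of Lemma 5 with $L=N$. Fix a schedule and a subspace $\mathcal Z$ on which no functional has $N$ witnesses. We must show that $\kappa$ vanishes on $\mathcal Z$.

Each copy of $\Gamma_j$ is attached to the rest of the system by two arcs. When the copy is empty, (F1) shows that these arcs have a common value, which we call its *flux*.

**Claim.** *Suppose that a copy $\Gamma$ of $\Gamma_j$ is empty at times $\sigma<\sigma'$, and that its fluxes at these times differ for some $Y\in\mathcal Z$. Then $\Gamma$ contains at least $j+1$ marks at some time in between.*

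*Proof of the claim.* For $j=0$, the flux is the value of the single edge. By (F2), one of its gates is open at some time, and then an endpoint is occupied.

Let $j\ge1$, and suppose that $\Gamma$ contains at most $j$ marks throughout $[\sigma,\sigma']$. Call a time $\theta$ in this interval *calm* if all marks in $\Gamma$ lie in a single link $P_\theta$, possibly an end link. If $\Gamma$ is empty, take $P_\theta$ to be the left end link.

Let $\theta<\theta'$ be consecutive calm times. A link other than $P_\theta$ and $P_{\theta'}$ is empty at both. It never contains $j$ marks in between, because such a time would be calm. The induction hypothesis gives:

> $(*)$ For every dependency in $\mathcal Z$, each link other than $P_\theta$ and $P_{\theta'}$ has the same flux at $\theta$ and $\theta'$.

The outermost cells of $\Gamma$ are redrawn exactly at the calm times when $P_\theta$ is an end link. At such a time, (F1) shows that all these cells have the same toll sum $f_\theta$. This sum is also the flux of each empty end link. At $\sigma$ and $\sigma'$, it is the flux of $\Gamma$. Hence there are consecutive redraw times $\tau<\tau'$ for which

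$$\lambda=f_\tau+f_{\tau'}\quad\text{satisfies}\quad\lambda(Y)=1.$$

If $P_\tau=P_{\tau'}$, applying $(*)$ to the other end link would give $\lambda(Y)=0$. So $P_\tau$ and $P_{\tau'}$ are the two different end links. At every calm time strictly between $\tau$ and $\tau'$, repeated use of $(*)$ shows that $P_{\tau'}$ has flux $f_\tau$ and $P_\tau$ has flux $f_{\tau'}$.

Each of the $N$ cells has an epoch $[\tau,\tau')$. These epochs satisfy (b), because $\lambda(Y)=1$.

For (a), take $Z\in\mathcal Z$ with $\lambda(Z)=0$. At a calm time $\theta\in(\tau,\tau')$, the total imbalance of the stations between the end links is $f_\tau(Z)+f_{\tau'}(Z)=0$. Only stations of $P_\theta$ can contribute to it. So the two edges attaching $P_\theta$ have equal values, as do the two edges attaching any empty link.

It follows that the four connecting edges of each route have a common value at every calm time in $[\tau,\tau']$. This includes $\tau$ and $\tau'$, when all routes are empty. Between consecutive calm times, $(*)$ applies to at least one of the route's three links, so the common value does not change. Each toll therefore has the same value at $\tau$ and $\tau'$, which gives (a).

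Thus $\lambda$ has $N$ witnesses, a contradiction. This proves the claim.

The whole track $\Gamma_K$ is empty at times $0$ and $T+1$, with fluxes $0$ and $\kappa(Y)$. There are only $K$ marks, so the claim forces $\kappa(Y)=0$ for all $Y\in\mathcal Z$. By Lemma 5, every $K$-mark agent needs at least $2^N/(72KD)$ runs.

The numbers of stations satisfy

$$|\Gamma_j|=(12N+2)|\Gamma_{j-1}|+N+1\le15N|\Gamma_{j-1}|.$$

The graphs therefore have at most $2^{O(K^2)}N^K$ nodes. By Lemmas 1 and 2, we obtain a 1-separable connected featureless pair of order $n$ with $N=\lfloor n^{1/K}2^{-CK}\rfloor$, for an absolute constant $C$, provided that $N\ge3$.

For fixed $K$, this gives $2^{\Omega(n^{1/K})}$ runs. For $K\le\varepsilon\sqrt{\log n}$ with $\varepsilon$ small, we have $N\ge2^{\sqrt{\log n}}$, and the bound is superpolynomial. Finally, every 1-separable pair is $k$-separable, since an agent may ignore marks. ∎

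### A.6 Proof of Theorem 3

Let $G,H$ be a $k$-separable pair of order $n$.

**A short word.** A *letter* is a pair $a=(i,\gamma)$ of a mark index and a colour. The colour determines the size $|\gamma|$ of its class. Define a zero-one matrix $A_a$, indexed by $V^k$, by setting $A_a[\boldsymbol u,\boldsymbol u']=1$ when $\boldsymbol u'$ results from moving mark $i$ to a node $w$ with $\chi_{\boldsymbol u}(w)=\gamma$. For a word $\omega=a_1\cdots a_t$, put

$$A_\omega=A_{a_1}\cdots A_{a_t},\qquad \#_G(\omega)=\mathbf 1^\top A_\omega\mathbf 1.$$

All arithmetic in this subsection is over the reals.

Consider a copy in which an agent plays $a_1,\dots,a_t$, with colours $\gamma_1,\dots,\gamma_t$. Its final histogram can be encoded by one more letter $a$, which moves mark 1 to its own singleton class. This copy contributes the factor

$$n^{-k}\,|\gamma_1|^{-1}\cdots|\gamma_t|^{-1}\,\#_G(a_1\cdots a_ta)$$

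to the probability of the agent's transcript. The factors for the agent's own choices depend only on the transcript. Separability therefore implies $\#_G(\omega)\ne\#_H(\omega)$ for some $\omega$.

The span of the vectors $(A^G_\omega\mathbf 1,A^H_\omega\mathbf 1)\in\mathbb R^{2n^k}$ with $|\omega|\le t$ grows strictly with $t$ until it stabilizes. So we may assume $|\omega|<2n^k$. Put

$$d=\big\lceil(2n^k)^{1/j}\big\rceil\le3n^{k/j},\qquad Q=n^{k(d+1)}.$$

Pad $\omega$ to length $d^j$ with idle letters, whose matrix is the identity and whose class size is 1. It suffices to compute $\#(\omega)$ on the input.

**Exact estimation.** Suppose that all probabilities of a distribution are multiples of $1/q$, for a known integer $q\le Q$. Draw $Q^3$ samples and round the frequencies to multiples of $1/q$. By Hoeffding's inequality, this recovers the distribution except with probability at most $2Qe^{-Q/2}$.

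**Registers.** The agent uses one copy and divides its marks into $2j-1$ *registers* of $k$ marks each. The colours for all marks determine the colours for any single register. With at most $k$ runs, the agent can therefore fill a register uniformly, copy one register to another, compare two registers, or execute a letter on a register.

We show by induction on $i$ that, for any word $\nu$ of length $d^i$, the agent can compute $A_\nu[\boldsymbol u,\boldsymbol u']$ with $2i-1$ work registers, while two other registers hold $\boldsymbol u$ and $\boldsymbol u'$.

For $i=1$, copy $\boldsymbol u$ to the work register and execute $\nu$, aborting if a required colour is absent. The probability of finishing at $\boldsymbol u'$ is $A_\nu[\boldsymbol u,\boldsymbol u']/q$, where $q\le n^d$ is the known product of the class sizes. Estimate this probability exactly.

For $i>1$, split $\nu$ into $d$ equal parts $\nu_1,\dots,\nu_d$. Put $\boldsymbol u_0=\boldsymbol u$ and $\boldsymbol u_d=\boldsymbol u'$. Sample $\boldsymbol u_1,\dots,\boldsymbol u_{d-1}$ uniformly, one after another, keeping only the latest two in work registers. Use the other $2i-3$ work registers to compute the successive factors of

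$$\prod_{h=1}^d A_{\nu_h}[\boldsymbol u_{h-1},\boldsymbol u_h].$$

The distribution of this product has denominator $n^{k(d-1)}$, so it can be estimated exactly. Its mean is $A_\nu[\boldsymbol u,\boldsymbol u']/n^{k(d-1)}$.

At the top level $i=j$, we want the sum over both endpoints, so they need not be held. If $j=1$, start from a uniform tuple and omit the final comparison. If $j>1$, sample $\boldsymbol u_0$ and $\boldsymbol u_d$ along with the other tuples. The denominators are still at most $Q$, and $2j-1$ registers suffice in total.

The recursion has depth $j$, and each call makes at most $dQ^3$ subcalls. Since $k,d\le Q$, the numbers of runs and of estimates are both at most

$$Q^{O(j)}=2^{O(jk\,n^{k/j}\log n)}.$$

Finally, $j\le k\log n+1\le\log Q$. By a union bound, the probability that any estimate fails is at most $Q^{O(\log Q)}e^{-Q/2}$, which is below $1/3$ for large $n$. Taking $j=\lceil k\log n\rceil$ gives the last statement of the theorem. ∎
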